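\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{{\rm(\arabic{enumi})}}
\numberwithin{equation}{section}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\Min}{m(\CC,\preceq)}
\newcommand{\Ken}{\CC_{\tau\text{-CM}}}
\newcommand{\uuu}{\mathbf u}
\newcommand{\www}{\mathbf w}
\newcommand{\xxx}{\mathbf x}
\newcommand{\yyy}{\mathbf y}
\newcommand{\UUU}{\mathbf U}
\newcommand{\VVV}{\mathbf V}
\newcommand{\zero}{\mathbf 0}
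\newcommand{\eins}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\ES}{\mathrm{ES}}

\begin{document}
\title{\Large\bf How Concordant Can a Minimal Copula Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Copulas that are minimal in the concordance order serve as models of extreme
negative dependence. We ask how much positive dependence they can nevertheless
carry. In every dimension $d$ we find one minimal copula which, among all
minimal copulas and even among all minimizers of Kendall's tau, maximizes
$g(U_1)+\dots+g(U_d)$ in convex order for every integrable, increasing and
concave function $g$. In this class it is the unique maximizer of
$\E[U_1\cdots U_d]$, with value $(1-1/d)^{d-1}/(d+1)$. This gives the exact
maxima of the two one-sided versions of Spearman's rho, which tend to $1/e$.
For the symmetric version we determine the supremum exactly for $d=3$, and up
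to an exponentially small error as $d\to\infty$; its limit is $1/(2\sqrt e)$.
We also obtain the largest expected shortfall of a sum under a minimal copula
when the margins have convex quantile functions and finite means.
\end{abstract}

\section{Introduction}

In dimension two, extreme negative dependence has a single meaning. Each of the
following properties singles out the lower Fr\'echet--Hoeffding bound $W$:
\begin{itemize}
\item[--] the copula minimizes Spearman's rho,
\item[--] no other copula lies below it in the concordance order,
\item[--] the copula minimizes Kendall's tau.
\end{itemize}
Copulas with the second property are called \emph{minimal}. In dimension
$d\geq3$ there are many of them. Lee, Cheung and Ahn \cite{LCA} showed that the
$d$-countermonotonic copulas of \cite{LA} are minimal, and Fuchs, McCord and
Schmidt \cite{FMS} characterized the minimizers of multivariate Kendall's tau.
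Ahn and Fuchs \cite{AF} then proved that, in every dimension, each of the three
properties implies the next.

\medskip
This work, like that of Wang and Wang \cite{WW} on convex functions of sums and
that of Nelsen and \'Ubeda-Flores \cite{NU} on trivariate Spearman's rho,
concerns the \emph{smallest} value of an order preserving functional. To judge
what minimality guarantees, one also needs the \emph{largest} value of the
functional on the minimal copulas. This question does not seem to have been
asked. The closest result we know is \cite[Example 5.4]{AF}, where Spearman's
rho is computed for two minimal copulas in each dimension $d\geq3$ to show that
it is not constant on them. Both values tend to $0$ as $d\to\infty$. (For $d=2$
the whole region determined by Kendall's tau and Spearman's rho is known
\cite{SPT}, but our question is trivial there.)

\medskip
We show that the minimal copulas have an extreme member at their upper end. It
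is an explicit copula $C_*$, carried by $d$ line segments, which maximizes
$\sum_k g(U_k)$ in convex order for all integrable, increasing and concave $g$
at once (Theorem \ref{Main}). This is our main result. The same method gives,
for $d\geq5$, all possible laws of $\sum_kU_k$ under minimal copulas
(Theorem \ref{Sums}) and, for margins with integrable convex quantile
functions, the worst expected shortfall (Theorem \ref{Shortfall}).

We then turn to Spearman's rho. Its pairwise average and its two one-sided
versions are maximized exactly in every dimension (Corollaries \ref{Pair} and
\ref{OneSided}). For the symmetric version used in \cite{AF}, the two tails
compete with each other. We find the limiting form of this trade-off
(Theorem \ref{Region}) and the supremum up to an error that is exponentially
small in $d$ (Theorem \ref{Rho}). In particular, a minimal copula of high
dimension can have Spearman's rho above $0.3$, and the asymptotic bound
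$1/(2\sqrt e)=0.3032\ldots$ is best possible. The exact supremum for a fixed
$d\geq4$ is not determined here. All our upper bounds hold for every minimizer
of Kendall's tau.

\section{Preliminaries}

This section collects the notation and the known facts that we use. Let
$\I:=[0,1]$ and $d\geq2$. Inequalities between vectors, including strict ones,
are meant in every coordinate. Increasing means non-decreasing, $\chi_A$ is the
indicator of $A$, and $\E[X;A]:=\E[X\chi_A]$.

\subsection*{Minimal Copulas}

Let $\CC$ be the set of $d$-dimensional copulas. For $C\in\CC$, let $Q^C$ be the
associated probability measure and $\Gamma_C$ its support. When $C$ is given,
$\UUU=(U_1,\dots,U_d)$ is the identity map on the atomless probability space
$(\I^d,Q^C)$, and
$$ S:=U_1+\dots+U_d. $$
The survival copula $\widehat C$ is the distribution function of $\eins-\UUU$.
The \emph{concordance order} $C\preceq D$ means that $C\leq D$ and
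$\widehat C\leq\widehat D$ pointwise. Its minimal elements are the
\emph{minimal copulas}; they form the set $\Min$.

\subsection*{Countermonotonicity}

Let $K\subseteq\{1,\dots,d\}$ with $|K|\geq2$. A copula is \emph{$K$-CM} if
$\sum_{k\in K}h_k(U_k)$ is almost surely constant for some continuous and
strictly increasing $h_k:\I\to\R$. For $K=\{1,\dots,d\}$ one says
\emph{$d$-CM}. A copula is \emph{$\tau$-CM} if no $\uuu\in(0,1)^d$ has both
$Q^C[[\zero,\uuu]]>0$ and $Q^C[[\uuu,\eins]]>0$. These copulas form the set
$\Ken$. Both $\Min$ and $\Ken$ are invariant under $C\mapsto\widehat C$ and
under permutations of the coordinates.

\begin{proposition}\label{Known}\leavevmode
\begin{enumerate}
\item A $K$-CM copula with $|K|\geq d-1$ is minimal
{\rm(\cite{LCA}; see \cite[Proposition 3.2]{AF})}.
\item A minimal copula is $\tau$-CM {\rm\cite[Theorem 3.9]{AF}}.
\item The $\tau$-CM copulas are exactly the minimizers of multivariate
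Kendall's tau, that is, of $\int C\dd Q^C$ {\rm\cite{FMS}}.
\end{enumerate}
\end{proposition}

If $C$ is $\tau$-CM, then
\begin{equation}\label{Anti}
 \text{there are no $\xxx,\yyy\in\Gamma_C$ with $\xxx<\yyy$,}
\end{equation}
since $\uuu=(\xxx+\yyy)/2$ would violate the definition.

\subsection*{Convex Order}

For integrable random variables, $X\cx Y$ means $\E f(X)\leq\E f(Y)$ for all
convex $f:\R\to\R$. Equivalently, $\E X=\E Y$ and $\E(X-c)_+\leq\E(Y-c)_+$ for
all $c\in\R$; see \cite{SS}. We write $\GG$ for the set of integrable,
increasing and concave functions $(0,1]\to\R$. Throughout, $T$ is uniformly
distributed on $\I$.

\section{Curtain Copulas}

In this section we bound the coordinates of a $\tau$-CM copula on an arbitrary
event, construct minimal copulas for which the bound is attained, and deduce the
main result.

\medskip
The starting point is a double counting argument of the kind that gives
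Landau's inequalities \cite{Lan} for the scores of a tournament:

\begin{lemma}\label{Count}
If $C\in\Ken$ and $A$ is an event of probability $m$, then
$$ \E[S;A]\leq(d-1)\,m-\frac{d-2}{2}\,m^2 . $$
\end{lemma}

\begin{proof}
Let $\UUU'$ be an independent copy of $\UUU$ and let $N$ be the number of
indices $k$ with $U_k'<U_k$. Then $\E[N\mid\UUU]=S$, and $N\leq d-1$ almost
surely by \eqref{Anti}. Ties have probability zero, so exchanging $\UUU$ and
$\UUU'$ turns $N$ into $d-N$. Hence
\begin{align*}
 \E[S;A]&=\E[N;\UUU\in A,\UUU'\in A]+\E[N;\UUU\in A,\UUU'\notin A]\\
 &\leq\frac d2\,m^2+(d-1)\,m(1-m).\qedhere
\end{align*}
\end{proof}

Let $\Delta:=\{\www\in\I^d:\sum_kw_k=1\}$. For $\www\in\Delta$, take a random
index $J$, independent of $T$, with $\PP[J=k]=w_k$, and put
$$
 V^{\www}_k:=\begin{cases}1-w_kT,&k=J,\\(1-w_k)\,T,&k\neq J.\end{cases}
$$
We call the distribution function $C_{\www}$ of $\VVV^{\www}$ a
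\emph{curtain copula}. For $m\in\I$ we also define the intervals
$$ I_k^{\www}(m):=\bigl[(1-w_k)(1-m),\;1-w_k(1-m)\bigr], $$
which have length $m$ and midpoint $1-m/2-w_k(1-m)$. For
$\www=(1/d,\dots,1/d)$ we write $\VVV^*$, $C_*$ and $I(m)$.

\begin{proposition}\label{Curtain}
Let $\www\in\Delta$.
\begin{enumerate}
\item $C_{\www}$ is a $d$-CM copula, and in particular a minimal one.
\item $\sum_kV_k^{\www}=1+(d-2)\,T$.
\item For all $k$ and $m$, the events $\{V_k^{\www}\in I_k^{\www}(m)\}$ and
$\{T\geq1-m\}$ agree almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
The variable $V_k^{\www}$ is uniform on $[1-w_k,1]$ with probability $w_k$ and
uniform on $[0,1-w_k]$ otherwise. So it is uniform on $\I$. Let $h_k$ be the
continuous function that vanishes at $1-w_k$ and has slope $1/(1-w_k)$ on
$[0,1-w_k]$ and slope $(d-1)/w_k$ on $[1-w_k,1]$; a piece of length zero is
omitted. Almost surely $h_J(V_J^{\www})=(d-1)(1-T)$ and
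$h_k(V_k^{\www})=-(1-T)$ for $k\neq J$. These terms add up to zero, which
proves (1). Assertions (2) and (3) are read off from the definition.
\end{proof}

\begin{remark}
The name refers to the curtain couplings of Beiglb\"ock and Juillet \cite{BJ}.
For $d\geq3$, the mean of the coordinates of $\VVV^*$ and a coordinate drawn
uniformly at random form the right-curtain martingale coupling of the uniform
laws on $[1/d,1-1/d]$ and on $\I$. Segments on which one coordinate moves
against all the others also occur in the \emph{minimizers} constructed by Wang
and Wang \cite{WW}. If $\www$ is a unit vector, then $C_{\www}$ is the
comonotonic copula with one coordinate reflected, as in
\cite[Examples 3.3]{AF}.
\end{remark}

The next fact is standard; compare the transport of a single atom in
\cite[Section 2]{BJ}. We include the proof because we need the case of equality.

\begin{lemma}\label{Interval}
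Let $I\subseteq\I$ be a closed interval of length $m>0$. Let $f:\I\to\I$ be
measurable with $\int_0^1f=m$ and $\int_0^1uf(u)\dd u\leq\int_Iu\dd u$. Then
$\int_0^1gf\leq\int_Ig$ for every $g\in\GG$. If $g$ is strictly concave,
equality forces $f=\chi_I$ almost everywhere.
\end{lemma}

\begin{proof}
If $I=[0,m]$, then $(m-u)(\chi_I(u)-f(u))$ is nonnegative and has a nonpositive
integral, so $f=\chi_I$ almost everywhere. Otherwise, let $\ell$ be the affine
function that agrees with $g$ at the endpoints of $I$. It is increasing, so
$\int\ell\,(\chi_I-f)\geq0$. By concavity, $(g-\ell)(\chi_I-f)\geq0$ pointwise.
Adding the two integrals gives the inequality. If $g$ is strictly concave, then
$g-\ell$ has only two zeros, and the last assertion follows.
\end{proof}

Together, the two lemmas compare any event with an event of a curtain copula:

\begin{lemma}\label{Window}
Let $C\in\Ken$ and let $A$ be an event of probability $m\in(0,1)$.
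\begin{enumerate}
\item There is some $\www\in\Delta$ such that
$\E[g(U_k);A]\leq\int_{I_k^{\www}(m)}g$ for all $k$ and all $g\in\GG$.
\item Every $g\in\GG$ satisfies $\sum_k\E[g(U_k);A]\leq d\int_{I(m)}g$.
If equality holds for a strictly concave $g$, then $A=\{U_k\in I(m)\}$ almost
surely for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $B\mapsto Q^C[A\cap\{U_k\in B\}]$ has a density $f_k:\I\to\I$ with
integral $m$. In particular $\mu_k:=\E[U_k\mid A]\leq1-m/2$, so that
$$ \theta_k:=\frac{1-m/2-\mu_k}{1-m}\geq0 . $$
Lemma \ref{Count} says precisely that $\sum_k\theta_k\geq1$. Put
$w_k:=\theta_k/\sum_j\theta_j\leq\theta_k$. Then $\mu_k$ is at most the midpoint
of $I_k^{\www}(m)$, and Lemma \ref{Interval} applied to $f_k$ gives (1).

Likewise, $\frac1d\sum_k\mu_k$ is at most the midpoint of $I(m)$, and
Lemma \ref{Interval} applied to $f:=\frac1d\sum_kf_k$ gives the inequality in
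(2). In the case of equality we get $f=\chi_{I(m)}$, hence $f_k=\chi_{I(m)}$
almost everywhere for every $k$. Thus $A$ is almost surely contained in
$\{U_k\in I(m)\}$, and both events have probability $m$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Main}
Let $C$ be a minimal copula or, more generally, a $\tau$-CM copula. Then
$$ \sum_{k=1}^dg(U_k)\;\cx\;\sum_{k=1}^dg(V_k^*)
 \qquad\text{for every }g\in\GG . $$
If the two sums have the same law for one strictly concave $g\in\GG$, then
$C=C_*$.
\end{theorem}

\begin{proof}
Call the left-hand sum $X$. The right-hand sum is $\Lambda(T)$, where
$$ \Lambda(t):=g\Bigl(1-\frac td\Bigr)+(d-1)\,g\Bigl(\frac{(d-1)\,t}{d}\Bigr). $$
The two sums have the same mean. Fix $c\in\R$ and let $m$ be the probability of
$A:=\{X>c\}$. Lemma \ref{Window}(2) and Proposition \ref{Curtain}(3) give
\begin{equation}\label{Top}
 \E[X;A]\leq d\int_{I(m)}g=\E[\Lambda(T);T\geq1-m],
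\end{equation}
and this is trivially true for $m\in\{0,1\}$. Subtracting $cm$, we obtain
$$ \E(X-c)_+\leq\E[\Lambda(T)-c;T\geq1-m]\leq\E(\Lambda(T)-c)_+ . $$
Hence $X\cx\Lambda(T)$.

Now let $g$ be strictly concave, and hence strictly increasing. Its difference
quotients on $(0,1-1/d]$ exceed those on $[1-1/d,1]$, so the continuous function
$\Lambda$ is strictly increasing on $(0,1]$. If $X$ has the law of $\Lambda(T)$,
then $T':=\Lambda^{-1}(X)$ is uniform, and the event $A=\{T'\geq1-m\}$ gives
equality in \eqref{Top}. Put $t(u):=\min\{du/(d-1),\,d(1-u)\}$, so that
$u\in I(m)$ if and only if $t(u)\geq1-m$. Lemma \ref{Window}(2), used for all
rational $m\in(0,1)$, shows that $t(U_k)=T'$ almost surely for every $k$. In
other words,
$$ U_k\in\{(d-1)T'/d,\;1-T'/d\}. $$
Since $X=\Lambda(T')$ and $g$ is strictly increasing, almost surely exactly one
index $J'$ takes the second, larger value. Finally, for $s\in(0,1)$,
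$$ Q^C[J'=k,\,T'\leq s]=Q^C[U_k\geq1-s/d]=s/d . $$
So $(T',J')$ has the law of $(T,J)$, and $C=C_*$.
\end{proof}

\begin{remark}\label{Convex}
Let $q:[0,1)\to\R$ be integrable, increasing and convex. Applying the theorem to
$\widehat C$ and $g(u)=-q(1-u)$ shows that $\widehat C_*$ maximizes
$\sum_kq(U_k)$ in convex order on $\Ken$, uniquely so if $q$ is strictly convex.
For $d\geq3$ we have $C_*\neq\widehat C_*$, because $\max_kU_k$ is uniform on
$[1-1/d,1]$ under $C_*$ and on $[1/d,1]$ under $\widehat C_*$. Thus no single
minimal copula is then extremal for all integrable increasing functions.
\end{remark}

\section{Sums with Given Margins}

Minimal copulas have been used to make a sum of risks as stable as possible.
Here we examine how variable the sum can still be.

\medskip
For uniform margins and $d\geq5$ we can describe all possible laws. We use the
theorem of Mao, Wang and Wang \cite{MWW}: if $n\geq3$ and $Y\cx nT$, then $Y$
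has the law of a sum of $n$ standard uniform random variables.

\begin{theorem}\label{Sums}\leavevmode
\begin{enumerate}
\item Every $C\in\Ken$ satisfies $S\cx1+(d-2)T$, with equality in law for every
curtain copula.
\item If $d\geq5$ and $Z\cx1+(d-2)T$, then $S$ has the law of $Z$ under some
minimal copula.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (1) follows from Theorem \ref{Main} with $g(u)=u$ and
Proposition \ref{Curtain}(2). For (2), the theorem just quoted gives a vector of
$d-2$ uniform variables whose sum has the law of $Z-1$. Represent it as
$(f_3(T),\dots,f_d(T))$ with Borel functions $f_k$, and let $C$ be the copula of
$(T,1-T,f_3(T),\dots,f_d(T))$. Then $S$ has the law of $Z$.

Suppose that $D\preceq C$. For $k\geq3$, the margins of $D$ and $C$ in the
coordinates $1,2,k$ are ordered in the same way. That of $C$ is a trivariate
$\{1,2\}$-CM copula, so the two agree by Proposition \ref{Known}(1). Hence
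$U_2=1-U_1$ and $U_k=f_k(U_1)$ hold $Q^D$-almost surely for all $k\geq3$, and
$D=C$.
\end{proof}

For $\alpha\in(0,1)$, the \emph{expected shortfall} $\ES_\alpha(X)$ of an
integrable variable on an atomless probability space is the maximum of
$\E[X\mid B]$ over all events $B$ of probability $1-\alpha$. When the margins
differ, the whole family of curtain copulas comes into play:

\begin{theorem}\label{Shortfall}
Let $q_1,\dots,q_d:[0,1)\to\R$ be integrable, increasing and convex, and let
$\alpha\in(0,1)$. The maximum of $\ES_\alpha(\sum_kq_k(U_k))$, over $\Min$ as
well as over $\Ken$, equals
$$
 \max_{\www\in\Delta}\;\frac1{1-\alpha}\sum_{k=1}^d
 \biggl(\int_0^{w_k(1-\alpha)}q_k+\int_{\alpha+w_k(1-\alpha)}^1q_k\biggr).
$$
It is attained by $\widehat C_{\www}$ for every maximizing $\www$. If all $q_k$
are equal, then $\www=(1/d,\dots,1/d)$ is maximizing.
\end{theorem}

\begin{proof}
Let $\Theta(\www)$ be the expression to be maximized; it is continuous on
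$\Delta$. Consider $C\in\Ken$ and an event $A$ of probability $\alpha$. Apply
Lemma \ref{Window}(1) to $\widehat C$ and the functions $-q_k(1-u)$. It gives
some $\www$ with
$$ \E[q_k(U_k);A]\geq\int_{w_k(1-\alpha)}^{\alpha+w_k(1-\alpha)}q_k
 \qquad\text{for all }k. $$
Hence $\E[\sum_kq_k(U_k)\mid A^c]\leq\Theta(\www)$. By
Proposition \ref{Curtain}(3), the vector $\eins-\VVV^{\www}$ and the event
$\{T\geq1-\alpha\}$ give equality, for any $\www\in\Delta$. For equal $q_k$,
Lemma \ref{Window}(2) yields the upper bound $\Theta(1/d,\dots,1/d)$.
\end{proof}

\begin{example}
Take Pareto margins $q_k(u)=(1-u)^{-1/\beta}$ with $\beta>1$. As $\alpha\to1$,
the ratio of the above maximum to the expected shortfall under comonotonicity
tends to $(1-1/d)^{1-1/\beta}$. In a large portfolio, minimality alone therefore
guarantees almost no diversification of extreme losses.
\end{example}

\section{Spearman's Rho}

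We now maximize the usual multivariate versions of Spearman's rho; see
\cite{Joe,Nel}. Let $\bar\rho(C)$ be the average of Spearman's rho over the
bivariate margins of $C$, and put
\begin{gather*}
 P^+(C):=\E\prod_{k=1}^dU_k,\qquad P^-(C):=\E\prod_{k=1}^d(1-U_k),\\
 \rho^\pm:=\frac{(d+1)(2^dP^\pm-1)}{2^d-(d+1)},\qquad
 \rho:=\frac{\rho^++\rho^-}2 .
\end{gather*}
The symmetric version $\rho$ is the measure of concordance studied in
\cite{AF}. Since $0\leq P^\pm\leq1/(d+1)$ by H\"older's inequality, we have
\begin{equation}\label{Norm}
 \rho^\pm=(d+1)P^\pm+O(d\,2^{-d})\qquad\text{uniformly on }\CC .
\end{equation}

\begin{corollary}\label{Pair}
The maximum of $\bar\rho$, over $\Min$ as well as over $\Ken$, is $1-4/d$. For
$d=3$, the maximum of $\rho$ over either set is $-1/3$.
\end{corollary}

\begin{proof}
We have $12\operatorname{Var}S=d+d(d-1)\bar\rho$. By Theorem \ref{Sums}(1), the
maximum of this quantity is $(d-2)^2$. For $d=3$, expanding the product gives
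$P^++P^-=(1+\bar\rho)/4$, so that $\rho=\bar\rho$.
\end{proof}

The minimum of $\rho$ for $d=3$ is $-1/2$ \cite{NU}. So the two trivariate
copulas of \cite[Example 5.4]{AF} happen to realize both extremes.

\medskip
The minimum of $P^+$ was found in \cite{WW}; see also \cite[Example 4.2]{AF}.
Here is the opposite end of its range on the minimal copulas:

\begin{corollary}\label{OneSided}
Every $C\in\Ken$ satisfies
$$ P^+(C)\leq\frac1{d+1}\Bigl(1-\frac1d\Bigr)^{d-1}, $$
with equality if and only if $C=C_*$. The same holds for $P^-$ and
$\widehat C_*$. Consequently,
$$
 \max_{\Min}\rho^\pm=\max_{\Ken}\rho^\pm
 =\frac{2^d(1-1/d)^{d-1}-(d+1)}{2^d-(d+1)} .
$$
This value is $-1$, $-1/9$ and $7/44$ for $d=2,3,4$, and it tends to $1/e$.
\end{corollary}

\begin{proof}
Theorem \ref{Main} with $g=\log$, and the convexity of the exponential
function, give
$$
 P^+(C)\leq P^+(C_*)
 =\int_0^1\Bigl(1-\frac td\Bigr)\Bigl(\frac{(d-1)t}d\Bigr)^{d-1}\dd t
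 =\frac{(1-1/d)^{d-1}}{d+1}.
$$
The functions $c\mapsto\E(X-c)_+$ of the two sums of logarithms are continuous
and ordered. Since $e^x=\int_\R(x-c)_+e^c\dd c$, equality forces them to
coincide. The sums then have the same law, so $C=C_*$. Finally,
$P^-(C)=P^+(\widehat C)$.
\end{proof}

For $d\geq3$ the two one-sided maxima cannot be reached together. In high
dimensions the trade-off between them is as follows:

\begin{theorem}\label{Region}
As $d\to\infty$, the images of $\Min$ and of $\Ken$ under $(\rho^+,\rho^-)$ both
converge in the Hausdorff distance to
$$ \mathcal R:=\bigl\{(ae^{-a},\,be^{-b}):a,b\geq0,\ a+b\leq1\bigr\}. $$
\end{theorem}

The mean of the two coordinates is largest for $a=b=1/2$. At this point we can
be much more precise. For $d\geq3$, put
$$ r_d:=\frac{(d-1)(d^3-4d^2+2d+2)}{2d\,(d-2)^3}\Bigl(1-\frac1{2d-2}\Bigr)^d . $$

\begin{theorem}\label{Rho}
As $d\to\infty$, the supremum of $\rho$, over $\Min$ as well as over $\Ken$,
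equals
$$ r_d+O\bigl(d\,e^{-d/200}\bigr). $$
In particular, it converges to $1/(2\sqrt e)$.
\end{theorem}

Both theorems are proved in the appendix, which also gives an explicit minimal
copula with $\rho=r_d+O(d\,2^{-d})$. We have not tried to optimize the constant
$1/200$.

\appendix
\section{Appendix}

The proofs of Theorems \ref{Region} and \ref{Rho} rest on one observation. By
\eqref{Anti}, a point that contributes much to $P^+$ must, in some coordinate,
lie weakly below a point that contributes much to $P^-$. We first build minimal
copulas in which the first coordinate always plays this role. We then show that
every nearly optimal copula has such a coordinate, and use it to sharpen the
upper bound. Throughout, $d\geq3$ and $n:=d-1$.

\medskip
Given $0=t_0<\dots<t_p=1$ and copulas $C_1,\dots,C_p$, consider the cubes
$$ R_i:=[t_{i-1},t_i]\times[1-t_i,1-t_{i-1}]^n . $$
Give $R_i$ the mass $t_i-t_{i-1}$, distributed as a translated and rescaled copy
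of $Q^{C_i}$. This defines a copula, which we say is \emph{glued} from the $C_i$.

\begin{lemma}\label{Glue}
A copula $C$ glued from minimal copulas is minimal.
\end{lemma}

\begin{proof}
Let $D\preceq C$ and $k\geq2$. The event $\{U_1\leq t_i,\,U_k\leq1-t_i\}$ is
null for $Q^C$, and hence for $Q^D$. As the margins are uniform, the events
$\{U_1\leq t_i\}$ and $\{U_k>1-t_i\}$ agree $Q^D$-almost surely. So $D$ is glued
from some copulas $D_i$ on the same cubes. For $\uuu\in R_i$, the boxes
$[\zero,\uuu]$ and $[\uuu,\eins]$ meet the other cubes only in null sets. Hence
$D_i\preceq C_i$, and therefore $D_i=C_i$, for every $i$.
\end{proof}

Let $\www=(0,1/n,\dots,1/n)$. For $a,b>0$ with $a+b\leq1$, let $G_{a,b}$ be
glued from $C_{\www},C_{\www},\widehat C_{\www}$ along the points $0,a,1-b,1$.
The middle cube is omitted if $a+b=1$. By Lemma \ref{Glue}, $G_{a,b}$ is
minimal. With $z:=1-a/n$, define
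\begin{align*}
 f_a(r)&:=(a-r)\Bigl(z+\frac rn\Bigr)\Bigl(z-\frac{(n-1)\,r}n\Bigr)^{n-1},
 \qquad F_d(a):=\int_0^af_a(r)\dd r,\\
 H_d(a)&:=\frac{n}{(n-1)^2}\Bigl(1-\frac an\Bigr)^d
 \Bigl(\frac{an}{n+1}-\frac{n-a}{(n-1)(n+2)}\Bigr).
\end{align*}
Substituting $a=1/2$ gives $(d+1)H_d(1/2)=r_d$.

\begin{lemma}\label{Values}\leavevmode
\begin{enumerate}
\item $0\leq P^+(G_{a,b})-F_d(a)\leq(1-a)^n$ and
$0\leq P^-(G_{a,b})-F_d(b)\leq(1-b)^n$.
\item $|F_d(a)-H_d(a)|\leq8(1-a)^{d-2}$ for $a\in(0,1)$.
\item $d\,H_d(a)\to ae^{-a}$, and $H_d$ is concave on $\I$ for all large $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the first cube, which has mass $a$, the product of the coordinates has the
law of $f_a(a(1-T))$. On the other cubes it is at most $(1-a)^n$. The same
argument applies to $\eins-\UUU$ and the last cube. This proves (1).

Put $R:=(n-a)/(n-1)\in[1,2]$. The substitution $r=Rx$ gives
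$$
 \int_0^Rf_a(r)\dd r=\frac{n\,z^d}{n-1}\int_0^1(a-Rx)\,\omega(x)\dd x,
 \qquad \omega(x):=\Bigl(1+\frac x{n-1}\Bigr)(1-x)^{n-1}.
$$
Here $\int_0^1\omega=n/(n^2-1)$ and $\int_0^1x\,\omega(x)\dd x=1/((n-1)(n+2))$,
so the right-hand side is $H_d(a)$. On $[a,R]$ we have $|f_a|\leq4(1-a)^{n-1}$,
and (2) follows.

The polynomials $d\,H_d(a)$ converge to $ae^{-a}$ locally uniformly for complex
$a$. Their second derivatives therefore converge uniformly on $\I$ to
$(a-2)e^{-a}<0$. This proves (3).
\end{proof}

For the upper bounds we use $\varphi(u):=ue^{1-u}$. On $\I$ this function is
strictly increasing and strictly concave, with $\varphi(0)=0$ and
$\varphi(1)=1$.

\begin{lemma}\label{Coarse}
Let $C\in\Ken$. After a permutation of the coordinates, there are
$\xxx,\yyy\in\Gamma_C$ with $x_1\leq y_1$ and
$$
 e\,(d-2)\,P^+(C)\leq\prod_k\varphi(x_k),\qquad
 e\,(d-2)\,P^-(C)\leq\prod_k\varphi(1-y_k).
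$$
\end{lemma}

\begin{proof}
Choose $\xxx$ and $\yyy$ to maximize the two products over $\Gamma_C$. We have
$\prod_kU_k=e^{S-d}\prod_k\varphi(U_k)$, and Theorem \ref{Sums}(1) gives
$$ \E\,e^{S-d}\leq\int_0^1e^{1+(d-2)t-d}\dd t\leq\frac1{e\,(d-2)} . $$
This proves the first inequality, and the second follows by passing to
$\widehat C$. By \eqref{Anti}, $x_k\leq y_k$ for some $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Region}]
Let $C\in\Ken$, and put $a:=x_1$ and $b:=1-y_1$ in Lemma \ref{Coarse}. Then
$a+b\leq1$, $(d-2)P^+\leq ae^{-a}$ and $(d-2)P^-\leq be^{-b}$. Since $ue^{-u}$
increases continuously from $0$ on $\I$, the point $(d-2)(P^+,P^-)$ lies in
$\mathcal R$. By \eqref{Norm}, its distance from $(\rho^+,\rho^-)$ is $O(1/d)$,
uniformly in $C$.

Conversely, for $a,b>0$ with $a+b\leq1$, Lemma \ref{Values} and \eqref{Norm}
show that $(\rho^+,\rho^-)(G_{a,b})\to(ae^{-a},be^{-b})$. These limits are dense
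in the compact set $\mathcal R$, which completes the proof.
\end{proof}

For Theorem \ref{Rho} we need an upper bound that matches $F_d(a)$. We obtain it
by refining the chord argument of Lemma \ref{Interval}.

\begin{lemma}\label{Fine}
Let $d\geq101$, $a\in[0.49,0.51]$ and $C\in\Ken$. Assume that for every
$\uuu\in\Gamma_C$ with $u_1>a$ there is some $j\geq2$ such that
\begin{equation}\label{Hyp}
 \max\{u_1,u_j\}\leq0.51\qquad\text{or}\qquad u_j\leq0.01 .
\end{equation}
Then $P^+(C)\leq F_d(a)+e^{-(d-3)/200}$.
\end{lemma}

\begin{proof}
Put $\eta:=0.01$ and fix $m\in(0,\eta]$. Define
$$ v:=z-(n-1)m/n,\qquad I:=[v,v+m]\subseteq[0.98,1],\qquad I_1:=[a-m,a]. $$
Let $\ell$ be the affine function that agrees with $\log$ at the endpoints of
$I$. Its slope $\lambda$ satisfies $1\leq\lambda\leq1/v$. The function
$\gamma:=\log-\ell$ is nonnegative on $I$, nonpositive elsewhere, increasing on
$(0,v]$, and bounded above by $-\log v<0.03$. For $0<u\leq v$ we have
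$\gamma(u)=\log(u/v)+\lambda(v-u)$, and since $v-\log v\geq1$,
$$ \log\varphi(u)\leq\gamma(u)\leq\log\varphi(u/v). $$
Using $a-m\geq0.48$ and $v\geq0.98$, we get
\begin{equation}\label{Numbers}
 \gamma(a-m)>-0.22,\qquad\gamma(0.51)<-0.17,\qquad\gamma(0.01)<-3 .
\end{equation}

We claim that every $\uuu\in\Gamma_C$ with $\uuu>\zero$ satisfies
\begin{equation}\label{Pointwise}
 \sum_{k=1}^d\gamma(u_k)\leq\gamma(a-m)
 +\bigl(\gamma(u_1)-\gamma(a-m)\bigr)\chi_{I_1}(u_1)
 +\sum_{k=2}^d\gamma(u_k)\chi_I(u_k).
\end{equation}
All terms on the right except the first are nonnegative. If $u_1\leq a$, then
$\gamma(u_1)$ is at most the sum of the first two terms, and
$\gamma\leq\gamma\chi_I$ takes care of the other coordinates. If $u_1>a$, then
\eqref{Hyp} and \eqref{Numbers} give some $j\geq2$ with
$\gamma(u_1)+\gamma(u_j)<-0.34<\gamma(a-m)$, and we use
$\gamma\leq\gamma\chi_I$ for the remaining coordinates. This proves the claim.

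Let $A$ be an event of probability $m$. Integrate \eqref{Pointwise} over $A$,
and extend the integrals of the nonnegative terms to the whole space. Since the
margins are uniform,
$$ \sum_k\E[\gamma(U_k);A]\leq\int_{I_1}\gamma+n\int_I\gamma . $$
By Lemma \ref{Count}, the same inequality holds with $\ell$ in place of
$\gamma$, because $\lambda>0$ and
$\int_{I_1}u\dd u+n\int_Iu\dd u=(d-1)m-(d-2)m^2/2$. Adding the two gives
$$ \E\Bigl[\log\prod_kU_k;A\Bigr]\leq\int_{I_1}\log+\;n\int_I\log
 =\int_0^m\log f_a(r)\dd r . $$

Let $L$ be the decreasing rearrangement of $\log\prod_kU_k$ on $(0,1)$. As $Q^C$
is atomless, we have shown that
\begin{equation}\label{Major}
 \int_0^m(\log f_a-L)\geq0\qquad\text{for all }m\in(0,\eta].
\end{equation}
On $(0,\eta)$, the nonnegative decreasing function $e^L$ is almost everywhere a
mixture of indicators of intervals $(0,m)$. Convexity and \eqref{Major}
therefore yield
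$$ \int_0^\eta(f_a-e^L)\geq\int_0^\eta e^L(\log f_a-L)\geq0, $$
so $\int_0^\eta e^L\leq F_d(a)$. Moreover,
$\log f_a(r)\leq-(n-1)^2r/n\leq-(d-3)r$ on $(0,\eta)$. By \eqref{Major} with
$m=\eta$, we thus have $L\leq-(d-3)\eta/2$ on $(\eta,1)$. Since
$P^+(C)=\int_0^1e^L$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Rho}]
By Lemma \ref{Values} and \eqref{Norm}, the minimal copula $G_{1/2,1/2}$ has
$\rho=r_d+O(d\,2^{-d})$. Again by \eqref{Norm}, it remains to show that
\begin{equation}\label{Goal}
 P^+(C)+P^-(C)\leq2H_d(1/2)+O(e^{-d/200})
\end{equation}
uniformly for $C\in\Ken$. We may assume that $P^+(C)+P^-(C)\geq2H_d(1/2)$.

Take $\xxx,\yyy$ from Lemma \ref{Coarse}, and put $s:=\min_{k\geq2}x_k$ and
$t:=\min_{k\geq2}(1-y_k)$. By Lemma \ref{Values}(3),
$$ \varphi(x_1)\varphi(s)+\varphi(1-y_1)\varphi(t)
 \geq2e\,(d-2)H_d(1/2)=2\varphi(1/2)+o(1). $$
On the compact set $\{(a,b,s,t)\in\I^4:a+b\leq1\}$, the continuous function
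$\varphi(a)\varphi(s)+\varphi(b)\varphi(t)$ attains its maximum $2\varphi(1/2)$
only at $(1/2,1/2,1,1)$. Hence, for all $d$ beyond a bound that does not depend
on $C$,
$$ 0.49\leq x_1\leq y_1\leq0.51,\qquad
 x_k\geq0.99\ \text{ and }\ y_k\leq0.01\quad\text{for }k\geq2 . $$
Define
$$ a:=\sup\{u_1:\uuu\in\Gamma_C,\ u_k>1/2\text{ for all }k\geq2\}. $$
Then $a\geq x_1$, and $a\leq y_1$ by \eqref{Anti}. Now consider
$\uuu\in\Gamma_C$.
\begin{itemize}
\item[--] If $u_1>a$, then $u_j\leq1/2$ for some $j\geq2$. Since $\yyy<\uuu$ is
excluded, we also have $u_1\leq0.51$ or $u_k\leq0.01$ for some $k\geq2$.
\item[--] If $u_1<a$, then $u_j>1/2$ for some $j\geq2$, by \eqref{Anti} and the
definition of $a$. Since $\uuu<\xxx$ is excluded, we also have $u_1\geq0.49$ or
$u_k\geq0.99$ for some $k\geq2$.
\end{itemize}
Thus, for large $d$, Lemma \ref{Fine} applies both to $C$ with $a$ and to
$\widehat C$ with $1-a$. Together with Lemma \ref{Values}(2), it gives
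$$ P^+(C)+P^-(C)\leq H_d(a)+H_d(1-a)+16\cdot0.51^{d-2}+2e^{-(d-3)/200}. $$
For large $d$ the function $H_d$ is concave, so $H_d(a)+H_d(1-a)\leq2H_d(1/2)$.
This proves \eqref{Goal}. Finally, $r_d\to1/(2\sqrt e)$ by its definition.
\end{proof}

\end{document}
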